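# What's in a Random Shard? Tight Rates for Local SGD on Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Local SGD assume that clients have similar gradients or Hessians. The standard example of similar clients is one dataset split at random into $M$ shards of $n$ samples. In high dimension this example can violate both assumptions, and we determine how Local SGD converges on it nonetheless. For convex, $H$-smooth, $G$-Lipschitz losses with a minimizer of norm at most $B$, we prove dimension-free upper and lower bounds. With full local gradients, they match up to numerical constants in every parameter.

The rate $GB/\sqrt{nR}$ suggested by concentration is attained for $R\le M$ rounds, and for all $R$ if $HB\le G\sqrt M$. Otherwise the iterates can memorize the split. For large $H$, the rate slows to $GB/(\sqrt n\,(MR)^{1/4})$ and eventually to $GB/(n^{1/4}\sqrt R)$. The upper bound uses randomized synchronization, under which the effect of swapping two samples grows like $\sqrt R$ rather than $R$. The lower bound holds for every split and every schedule of step-sizes at most $1/H$.

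## 1 Introduction

A common way to train on $M$ machines is to shuffle a dataset once and give each machine an equal share. With $N=nM$ losses and shards $S_1,\dots,S_M$ of size $n$, the problem is

$$
\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1N\sum_{i=1}^Nf_i(x)=\frac1M\sum_{m=1}^MF_m(x)\Big\},\qquad F_m:=\frac1n\sum_{i\in S_m}f_i. \tag{1}
$$

Local SGD runs for $R$ rounds. In each round the clients take $K$ steps on their own shards and then average their models.

Patel et al. [1] recently showed that, for convex $H$-smooth clients with gradient noise $\sigma$, its error is of order at most

$$
\frac{HB^2}{KR}+\frac{\sigma B}{\sqrt{KR}}+\frac{\zeta B}{\sqrt R}. \tag{2}
$$

Here $\zeta$ bounds the dissimilarity of the client gradients everywhere. By controlling dissimilarity only along the trajectory, they can also replace $\zeta$ with $\zeta_\star+\tau B$, where $\zeta_\star$ is the dissimilarity at the optimum and $\tau$ is the second-order heterogeneity.

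At any fixed point, a random split of $G$-Lipschitz losses has dissimilarity at most $G/\sqrt n$ in mean square. This suggests that the last term of (2) should be $GB/\sqrt{nR}$. However, the trajectory depends on the split, and concentration need not be uniform in high dimension. So we ask: **how heterogeneous is a random split, as experienced by Local SGD itself?**

### 1.1 Our Contributions

The answer is described by an inflation factor $\Gamma$:

$$
\Lambda:=\min\Big\{n,\frac RM\Big\},\qquad
\Gamma:=\max\Big\{1,\ \min\Big\{\Lambda^{1/4},\Big(\frac{HB\Lambda}{G\sqrt{nR}}\Big)^{1/3}\Big\}\Big\}. \tag{3}
$$

Theorem 1 shows that Local SGD with randomized synchronization has error of order at most $\frac{HB^2}{KR}+\Gamma\frac{GB}{\sqrt{nR}}$. It assumes nothing about heterogeneity or dimension. On this class, it improves the heterogeneity term of (2) by a factor between $n^{1/4}$ and $\sqrt n$ (Table 1). The main technical step is an exact cancellation between the growth of the consensus error and the effect of swapping two samples between clients.

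Theorem 2 gives a matching lower bound for full local gradients. In its hard instance the algorithm creates its own heterogeneity, by gradually recording which client holds which sample.

Finally, Theorem 3 treats the usual synchronization after exactly $K$ steps. It shows that redrawing the shards once every $M$ rounds removes the inflation.

### 1.2 Related Work

The closest work is [1], which builds on [2–4]. These analyses take heterogeneity parameters as given, as does recent work on drift correction [5]. Random splitting is the usual motivation for such parameters. It is justified by concentration for quadratics [6, 7], or under additional structure and with dimension-dependent bounds [8]. Arjevani and Shamir [7] note that their lower bounds for similar clients do not cover random splits.

Random splits have been analyzed directly for one-shot averaging [6, 9] and for variance-reduced methods [10, 11]. Yun et al. [12] study reshuffling within given shards. We know of no earlier tight rate for multi-round Local SGD on a random split.

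We use on-average algorithmic stability [13, 14], and we take from Nagaraj et al. [15] the idea of coupling two permutations through a swap. Such arguments also yield fourth-root rates for serial shuffled SGD [16, 17]. Lei et al. [18] bound the stability of Local SGD when every machine samples from the whole dataset. The standard convex stability bounds grow linearly with training time, which is too fast to give (3). Restarting from a random inner iterate goes back at least to SVRG [19], and random round lengths for Local SGD are studied in [20].

## 2 Setting and Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\cong$ hide numerical constants only. We abbreviate $\alpha:=HB^2/R$ and $\beta:=GB/\sqrt{nR}$. Throughout, $M\ge2$.

### 2.1 Regularity Assumptions and the Algorithms

The class $\mathcal P^{H,G,B}$ contains all datasets $(f_1,\dots,f_N)$, in any dimension, such that each $f_i$ is convex, $H$-smooth and $G$-Lipschitz, and $F$ has a minimizer $x^\star$ with $\|x^\star\|\le B$. We write $F^\star=F(x^\star)$.

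To split the data, divide the *positions* $[N]$ into fixed blocks $I_1,\dots,I_M$ of size $n$. Draw a uniform permutation $\pi$ and set $S_m=\pi(I_m)$.

**Local SGD.** Start from $x_0=0$. In round $r$, every client sets $x^m_{r,0}=x_{r-1}$ and runs

$$
x^m_{r,k+1}=x^m_{r,k}-\eta_{r,k}\,g^m_{r,k},\qquad k=0,\dots,K-1 .
$$

The vector $g^m_{r,k}$ is the average of $\nabla f_{\pi(j)}(x^m_{r,k})$ over a fresh uniform set of $b$ positions $j\in I_m$. Thus $b=n$ gives full local gradients. Let $\bar x_{r,k}=\frac1M\sum_mx^m_{r,k}$ be the ghost iterate. The round ends with $x_r=\bar x_{r,L_r}$ for an index $L_r\in[K]$.

A *schedule* consists of step-sizes $\eta_{r,k}\in[0,1/H]$, indices $L_r$, and an output $\hat x$ in the convex hull of the ghost iterates. We use three schedules, each with a constant step-size:

- **Vanilla:** $L_r=K$, and $\hat x$ is the uniform average of $\bar x_{r,k}$ over $r\in[R]$, $k\in[K]$.
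- **Randomized:** the $L_r$ are independent and uniform on $[K]$, and $\hat x=\sum_{r\in[R],k\in[K]}\lambda_k\bar x_{r,k}$ with $\lambda_k=\frac{2(K-k+1)}{RK(K+1)}$.
- **Mini-batch:** $L_r=1$ and $b=n$. This is gradient descent on $F$, with error at most $\alpha$ for $\eta=1/H$.

### 2.2 Random Shards in the Hierarchy of Heterogeneity Assumptions

Let $V(x)=\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2$. The three assumptions in [1] are $V(x^\star)\le\zeta_\star^2$, $\sup_xV(x)\le\zeta^2$, and

$$
\frac1M\sum_m\|\nabla(F_m-F)(x)-\nabla(F_m-F)(y)\|^2\le\tau^2\|x-y\|^2 .
$$

A random split gives $\mathbb EV(x^\star)\le G^2/n$. It need not improve on the trivial bounds $\zeta\le G$ and $\tau\lesssim H$.

**Remark 1 (No split need be homogeneous).** We adapt an example from [21]. Index the coordinates by subsets $J\subseteq[N]$, and let $P_i$ project onto the coordinates with $J\ni i$. Set $f_i(x)=\frac{G^2}Hh(\frac HG\|P_ix\|)$, where $h$ is the Huber function of Appendix B.

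Given any split, let $J$ be the union of $\lfloor M/2\rfloor$ shards. For $0<z\le G/H$, the gradient $\nabla F_m(ze_J)$ equals $Hze_J$ on those shards and zero on the others. Hence $V(ze_J)\ge\frac29H^2z^2$, while all gradients vanish at $x^\star=0$. So $\zeta\ge G/3$ and $\tau\ge H/3$.

| Result | Error on $\mathcal P^{H,G,B}$, up to constants |
|---|---|
| [3] with $\zeta_\star^2=G^2/n$ (upper) | $\frac{HB^2}R+\frac{(HG^2B^4)^{1/3}}{n^{1/3}R^{2/3}}$ |
| [2, 4] with $\zeta=G$ (upper) | $\frac{HB^2}{KR}+\frac{(HG^2B^4)^{1/3}}{R^{2/3}}$ |
| [1] with $\zeta=G$ (upper) | $\frac{HB^2}{KR}+\frac{GB}{\sqrt R}$ |
| **Theorem 3** (upper, vanilla, one split) | $\frac{HB^2}{KR}+\frac{GB}{\sqrt{n\min\{R,M\}}}$ |
| **Theorem 1** (upper, randomized) | $\frac{HB^2}{KR}+\Gamma\frac{GB}{\sqrt{nR}}$ |
| **Theorem 2** (lower, all schedules) | $\min\big\{GB,\ \frac{HB^2}R,\ \frac{HB^2}{KR}+\Gamma\frac{GB}{\sqrt{nR}}\big\}$ |

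*Table 1. Rates on a random split with full local gradients.*

## 3 A Dimension-Free Analysis of Local SGD on Random Shards

We compare the algorithm with a *twin run* $y^m_{r,k}$, in which two random clients $a\ne c$ have exchanged one random sample each. Write $\delta^m=x^m-y^m$, and let $\bar\delta$ be its mean over clients. The natural unit of length is $\theta:=\eta KG/n$, the distance by which one sample pushes its client during a round.

**Step 1: Isolating the cost of drift.** Each client makes progress on its own objective. What remains to be bounded is

$$
E:=\mathbb E\Big[F(\bar x)-\frac1M\sum_mF_m(x^m)\Big].
$$

Patel et al. [1] bound this quantity using $V(\bar x)$ and the consensus error. We avoid $V$, which can become large (Remark 3).

**Step 2: Controlling drift through the swap.** Exchangeability of the samples gives (Lemma 2)

$$
E\le G\,\mathbb E\|\delta^a-\bar\delta\|+\mathbb E\min\Big\{\frac H2\|\bar\delta\|^2,\ 2G\|\bar\delta\|\Big\}.
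$$

The usual stability argument bounds $\mathbb E\|\bar\delta\|$ by a multiple of $\theta R/M$. We need $\theta\sqrt{R/M}$.

**Step 3: A cancellation.** A swapped sample is still in the dataset. It sits on client $a$ in one run and on client $c$ in the other, so we can apply monotonicity of its gradient between $x^a$ and $y^c$. The leading remainder is a multiple of the increment of the consensus error, with the opposite sign. As a result, the potential

$$
\Psi:=\mathbb E\Big[\sum_m\|\delta^m\|^2+\frac2n\|x^a-x^c\|^2\Big]
$$

grows at a rate governed by the disagreement $\|\delta^a-\delta^c\|$, rather than by $\|\delta^a\|$ (Lemma 3).

**Step 4: Averaging pays for the disagreement.** Synchronization removes $\sum_m\|\delta^m-\bar\delta\|^2$ from $\Psi$. When $L_r$ is uniform, the expected amount removed is the time average of this quantity over the round. It therefore absorbs the growth from Step 3, leaving an increase of order $\theta^2$ per round (Lemma 4).

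**Theorem 1 (Informal version of Theorem 4).** *On $\mathcal P^{H,G,B}$, if $Kb\ge n$, the randomized schedule with a suitable step-size satisfies*

$$
\mathbb E F(\hat x)-F^\star\lesssim\frac{HB^2}{KR}+\frac{GB}{\sqrt{nR}}+\min\Big\{\frac{GB\Lambda^{1/4}}{\sqrt{nR}},\ \frac{(HG^2B^4\Lambda)^{1/3}}{(nR)^{2/3}}\Big\}.
$$

The last two terms together are of order $\Gamma\beta$. The condition $Kb\ge n$ asks for one local epoch of computation per round, and it always holds for full gradients.

**Remark 2 (Beating the mini-batch baseline).** If $\beta\le\alpha$, then $\Gamma\beta\le\alpha^{1/3}\beta^{2/3}$. So Theorem 1 improves on the mini-batch rate $\alpha$ whenever $K\gg1$ and $R\ll n(HB/G)^2$. The earlier bounds in Table 1 need $R\ll(HB/G)^2$.

## 4 A Matching Lower Bound and the Tightness of Our Results

**Theorem 2 (Informal version of Theorem 5).** *Let $b=n$. There is a dataset in $\mathcal P^{H,G,B}$ such that, for every split into equal shards and every schedule,*

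$$
F(\hat x)-F^\star\gtrsim\min\Big\{GB,\ \frac{HB^2}R,\ \frac{HB^2}{KR}+\Gamma\frac{GB}{\sqrt{nR}}\Big\}.
$$

Each sample carries a small linear term in its own direction. Every shard therefore pushes its client along a distinctive unit vector $\xi_m$, with force of order at most $G/\sqrt n$. Two blocks exploit this.

**The gate.** A coordinate $v$ must travel from $0$ to $B$. Once a client has drifted far enough along $\xi_m$, its objective stops depending on $v$. This caps the progress per round, whatever the step-sizes. As in the first-order construction of [1], the clients differ here only by linear terms.

**The memory.** Sample $i$ owns a private vector $w_i$, which its loss ties to a shared vector $s$. Local steps move $s$ toward $\xi_m$, so $w_i$ slowly learns which client holds sample $i$. Averaging collapses the clients' copies of $s$ but preserves the $w_i$, and then no single $s$ fits them all. We tune the blocks so that any schedule that gets through the gate has already filled the memory.

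**Min-max optimal rate.** Theorem 1, the mini-batch schedule and the output $\hat x=0$ together match Theorem 2. Its right-hand side is therefore the min-max rate over schedules for full local gradients. When $H$ is large and $K$ is large enough to make $\alpha/K$ negligible, this rate has three phases (Appendix F):

$$
\underbrace{\frac{GB}{\sqrt{nR}}}_{R\le M},\qquad
\underbrace{\frac{GB}{\sqrt n\,(MR)^{1/4}}}_{M\le R\le nM},\qquad
\underbrace{\frac{GB}{n^{1/4}\sqrt R}}_{R\ge nM}. \tag{4}
$$

Theorem 2 holds for every split, so in the worst case no choice of fixed, equal shards beats a random one.

**Remark 3 (Heterogeneity along the trajectory).** In the memory instance, $V\le G^2/n$ at the optimum and along the path of centralized gradient descent. Yet $V\gtrsim\Gamma^4G^2/n$ at every ghost iterate with $v\ge7B/8$ (Appendix E.3). In the third phase this is of order $G^2$, the largest possible value.

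## 5 Vanilla Local SGD and Occasional Re-sharding

The memory takes about $M$ rounds to fill, which suggests redrawing the split that often. This works even without randomized synchronization.

**Theorem 3.** *Let $Kb\ge n$, and draw a fresh split every $R_0\le R$ rounds. On $\mathcal P^{H,G,B}$, the vanilla schedule with*

$$
\eta=\min\Big\{\frac1{2H},\ \frac{B\sqrt n}{GK\sqrt{R(1+R_0/M)}}\Big\}
$$

*satisfies*

$$
\mathbb EF(\hat x)-F^\star\le\frac{HB^2}{KR}+17\,\frac{GB}{\sqrt{nR}}\sqrt{1+\frac{R_0}M}.
$$

Taking $R_0=R$ shows that vanilla Local SGD on a single split attains the rate of Theorem 1 when $R\le M$. For longer runs, $R_0=M$ gives the rate $\alpha/K+\beta$. By Theorem 2, no fixed split achieves this with full gradients when $\Gamma\beta$ is much larger.

## 6 Discussion

For the first $M$ rounds, Local SGD on a random split does as well as pointwise concentration predicts, even when the uniform heterogeneity assumptions fail. With enough local steps, this brings the training error down to $GB/\sqrt N$, the usual statistical scale. Whether the prediction survives at higher accuracy depends on the smoothness constant, with a threshold at $H\cong G\sqrt M/B$.

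Some questions remain. For $R\gg M$ and a single split, we do not know whether the vanilla schedule attains Theorem 1. Step 4 needs the disagreement at the end of a round to reflect the disagreement during it. Our lower bound covers full local gradients, step-sizes at most $1/H$ and plain averaging, so it says nothing about outer momentum or control variates. It also uses dimension of order $N^2$, which may be more than necessary.

---

# Appendix

## A Additional Notation for the Appendix

Let $(p,q)$ be uniform among ordered pairs of positions in different blocks, independently of everything else. Define $a$ and $c$ by $p\in I_a$ and $q\in I_c$. Let $\pi'$ be $\pi$ with its entries at $p$ and $q$ exchanged. The twin run $y$ uses $\pi'$, with the same starting point, the same batches of positions and the same indices $L_r$.

Put $f=f_{\pi(p)}$ and $\tilde f=f_{\pi(q)}$. Client $a$ holds $f$ in the original run and $\tilde f$ in the twin run, and the reverse is true of client $c$. We use three symmetries.

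- **(S1)** The pair $(p,q)$ is independent of $\pi$ and the original run. Given these and $(a,c)$, the loss $f$ is uniform in shard $a$. Given these and $p$, the client $c$ is uniform among the clients other than $a$.
- **(S2)** The map $(\pi,p,q)\mapsto(\pi',q,p)$ preserves the joint law. It exchanges $x\leftrightarrow y$ and $a\leftrightarrow c$, and fixes $f$.
- **(S3)** The map $(p,q)\mapsto(q,p)$ preserves the joint law. It exchanges $a\leftrightarrow c$ and $f\leftrightarrow\tilde f$, and fixes both runs.

Besides $E$ and $\Psi$ from Section 3, define at each time $(r,k)$

$$
A=\mathbb E\|\bar\delta\|^2,\qquad U=\mathbb E\sum_m\|\delta^m-\bar\delta\|^2,\qquad C=\frac1M\sum_m\mathbb E\|x^m-\bar x\|^2 .
$$

Since $\mathbb E\|x^a-x^c\|^2=\frac{2M}{M-1}C$, we have

$$
\Psi\ge MA+U+\tfrac4nC,\qquad \mathbb E\|\delta^a-\delta^c\|\le\sqrt{2U},\qquad \mathbb E\|\delta^a-\bar\delta\|\le\sqrt U. \tag{5}
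$$

At $k=0$, $U=C=0$ and $\Psi=MA$. A subscript $+$ denotes the value after one more local step. Given the past, the $g^m$ are independent, have means $\nabla F_m(x^m)$, and have variance at most $G^2/b$.

## B Useful Prior Results

If $\Phi$ is convex and $H$-smooth, then [22, Theorem 2.1.5]

$$
\langle\nabla\Phi(x)-\nabla\Phi(y),x-y\rangle\ge\tfrac1H\|\nabla\Phi(x)-\nabla\Phi(y)\|^2. \tag{6}
$$

In particular, a gradient step of size at most $1/H$ is non-expansive.

The Huber function is $h(z)=z^2/2$ for $|z|\le1$ and $h(z)=|z|-1/2$ otherwise. Both $x\mapsto h(\|x\|)$ and $h_+(z):=h(\max\{z,0\})$ are convex, $1$-smooth and $1$-Lipschitz.

The next lemma is standard, and we include its short proof.

**Lemma 1 (Descent).** *Let $\Phi_1,\dots,\Phi_J$ be convex and $H$-smooth, with mean $\Phi$. Let $x^1,\dots,x^J$ have mean $\bar x$. Let $\bar g$ have expectation $\frac1J\sum_j\nabla\Phi_j(x^j)$ and variance at most $\sigma^2$. For $0<\eta\le1/H$, $\bar x_+=\bar x-\eta\bar g$ and any fixed $z$,*

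$$
\mathbb E\Phi(\bar x_+)-\Phi(z)\le\frac{\|\bar x-z\|^2-\mathbb E\|\bar x_+-z\|^2}{2\eta}+\eta\sigma^2+\frac H{2J}\sum_j\|x^j-\bar x\|^2 .
$$

*Proof.* Apply smoothness and convexity of $\Phi_j$ at $x^j$, and average over $j$:

$$
\Phi(\bar x_+)-\Phi(z)\le\langle\mathbb E\bar g,\bar x_+-z\rangle+\frac{H\eta^2}2\|\bar g\|^2+\frac H{2J}\sum_j\|x^j-\bar x\|^2 .
$$

Now use $\mathbb E\langle\mathbb E\bar g-\bar g,\bar x_+-z\rangle\le\eta\sigma^2$, the identity $2\eta\langle\bar g,\bar x_+-z\rangle=\|\bar x-z\|^2-\|\bar x_+-z\|^2-\eta^2\|\bar g\|^2$, and $H\eta\le1$. ∎

## C New Technical Lemmas for Our Upper Bounds

**Lemma 2 (Cost of drift).** *At every time, $E\le G\sqrt C$ and*

$$
E\le G\,\mathbb E\|\delta^a-\bar\delta\|+\mathbb E\min\{\tfrac H2\|\bar\delta\|^2,\ 2G\|\bar\delta\|\}.
$$

*Proof.* By (S1), $E=\mathbb E[f(\bar x)-f(x^a)]$, which gives the first bound.

For the second, linearize $f$ at $\bar y$. By convexity, the linearization lies below $f$ at $x^a$. Its error at $\bar x$ is at most $\min\{\frac H2\|\bar\delta\|^2,2G\|\bar\delta\|\}$. Since $\bar x-x^a=(\bar y-y^a)+(\bar\delta-\delta^a)$,

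$$
f(\bar x)-f(x^a)\le\langle\nabla f(\bar y),\bar y-y^a\rangle+G\|\delta^a-\bar\delta\|+\min\{\tfrac H2\|\bar\delta\|^2,2G\|\bar\delta\|\}.
$$

By (S2), then (S1), then convexity,

$$
\mathbb E\langle\nabla f(\bar y),\bar y-y^a\rangle=\mathbb E\langle\nabla f(\bar x),\bar x-x^c\rangle=\frac{\mathbb E\langle\nabla f(\bar x),x^a-\bar x\rangle}{M-1}\le-\frac E{M-1}.
$$

So $\frac M{M-1}E$ is at most the claimed bound. That bound is nonnegative, so it also holds for $E$. ∎

**Lemma 3 (Joint recursion).** *For a step of size $\eta\le1/(2H)$,*

$$
\Psi_+\le\Psi+\frac{8\eta G}n\,\mathbb E\|\delta^a-\delta^c\|+\frac{40\eta^2G^2}{nb}.
$$

*Proof.* Let $\gamma^m=\nabla F_m(x^m)$. Primes denote the corresponding quantities in the twin run. Define

$$
\Delta=\nabla f(x^a)-\nabla f(y^c),\qquad P=\mathbb E\langle\nabla f(x^a),x^c-x^a\rangle\overset{\text{(S1)}}=\mathbb E\langle\gamma^a,x^c-x^a\rangle .
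$$

*(i) The swap distance.* For $m\notin\{a,c\}$, non-expansiveness gives $\|\delta^m_+\|\le\|\delta^m\|$. For client $a$, write

$$
g^a-g'^a=\psi+\omega\big(\nabla f(x^a)-\nabla\tilde f(y^a)\big).
$$

Here $\psi$ collects the batch positions other than $p$, and $\omega$ equals $1/b$ if $p$ is in the batch and $0$ otherwise. Given the past and $(p,q)$, we have $\mathbb E\omega=1/n$ and $\mathbb E\omega^2=1/(nb)$.

By (6), $\langle\psi,\delta^a\rangle\ge\|\psi\|^2/H\ge2\eta\|\psi\|^2$. Also $\|g^a-g'^a\|^2\le2\|\psi\|^2+8\omega^2G^2$. Therefore

$$
\mathbb E\|\delta^a_+\|^2\le\mathbb E\|\delta^a\|^2-2\eta^2\mathbb E\|\psi\|^2-\frac{2\eta}n\mathbb E\langle\nabla f(x^a)-\nabla\tilde f(y^a),\delta^a\rangle+\frac{8\eta^2G^2}{nb}.
$$

By (S3), client $c$ has the same expected increment, and the expected inner product above equals $\mathbb EZ$, where

$$
Z=\langle\nabla f(x^a),\delta^a\rangle-\langle\nabla f(y^c),\delta^c\rangle .
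$$

Comparing the coefficients of the two gradients verifies the identity

$$
\begin{aligned}
Z={}&\langle\Delta,x^a-y^c\rangle+\langle\nabla f(x^a),x^c-x^a\rangle+\langle\nabla f(y^c),y^a-y^c\rangle\\
&+\langle\nabla f(x^a)+\nabla f(y^c),\delta^a-\delta^c\rangle .
\end{aligned}
$$

The first term is at least $2\eta\|\Delta\|^2$ by (6). The second and third both have expectation $P$, by (S2). The last is at least $-2G\|\delta^a-\delta^c\|$. Summing over clients,

$$
\begin{aligned}
\mathbb E\sum_m\big(\|\delta^m_+\|^2-\|\delta^m\|^2\big)\le{}&-\frac{8\eta}nP-4\eta^2\mathbb E\|\psi\|^2-\frac{8\eta^2}n\mathbb E\|\Delta\|^2\\
&+\frac{8\eta G}n\mathbb E\|\delta^a-\delta^c\|+\frac{16\eta^2G^2}{nb}.
\end{aligned} \tag{7}
$$

*(ii) The consensus error.* Let $W=\mathbb E\|\gamma^a-\gamma^c\|^2$. Expanding the square and using (S3),

$$
\mathbb E\|x^a_+-x^c_+\|^2-\mathbb E\|x^a-x^c\|^2\le4\eta P+\eta^2W+\frac{2\eta^2G^2}b. \tag{8}
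$$

*(iii) Bounding $W$.* By (S3) and (S1), $W=2\,\mathbb E\langle\nabla f(x^a),\gamma^a-\gamma^c\rangle$. Apply (S2) to one of the two copies:

$$
\begin{aligned}
W&=\mathbb E\langle\nabla f(x^a),\gamma^a-\gamma^c\rangle+\mathbb E\langle\nabla f(y^c),\gamma'^c-\gamma'^a\rangle\\
&=\mathbb E\langle\Delta,\gamma^a-\gamma^c\rangle+\mathbb E\langle\nabla f(y^c),(\gamma^a-\gamma'^a)-(\gamma^c-\gamma'^c)\rangle .
\end{aligned}
$$

The vector $\gamma^a-\gamma'^a$ is the conditional mean of $g^a-g'^a$, so its expected norm is at most $\mathbb E\|\psi\|+2G/n$. By (S3), the same bound holds for client $c$. Thus $W\le\frac12\mathbb E\|\Delta\|^2+\frac12W+2G\,\mathbb E\|\psi\|+4G^2/n$. Using $4G\|\psi\|\le2n\|\psi\|^2+2G^2/n$,

$$
W\le\mathbb E\|\Delta\|^2+2n\,\mathbb E\|\psi\|^2+\frac{10G^2}n. \tag{9}
$$

Substitute (9) into (8), multiply by $2/n$, and add (7). The terms in $P$ and $\psi$ cancel, and $\mathbb E\|\Delta\|^2$ has a negative coefficient. The constant terms total $\eta^2G^2(\frac{20}{nb}+\frac{20}{n^2})$, which is at most $\frac{40\eta^2G^2}{nb}$. ∎

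**Lemma 4 (Square-root stability).** *Use the randomized schedule with $\eta\le1/(2H)$ and $Kb\ge n$. The uniform averages of $A$, $U$ and $C$ over $(r,k)\in[R]\times[K]$ are at most $104\,\theta^2R/M$, $208\,\theta^2$ and $26\,n\theta^2$, respectively.*

*Proof.* Let $A_r,U_r,C_r$ be the averages over $k\in[K]$ in round $r$, and let $A_0=0$. Since $L_r$ is uniform and independent of the local iterates of round $r$, we have $A_r=\mathbb E\|x_r-y_r\|^2$. Hence $\Psi_{r,0}=MA_{r-1}$.

For every $k\in[K]$, Lemma 3 and (5) give

$$
\Psi_{r,k}\le MA_{r-1}+\frac{8\eta G}n\sum_{j=0}^{K-1}\sqrt{2U_{r,j}}+\frac{40K\eta^2G^2}{nb}\le MA_{r-1}+8\theta\sqrt{2U_r}+40\theta^2 .
$$

The second step uses $U_{r,0}=0$, concavity of the square root, and $Kb\ge n$. Average over $k$, and use (5) together with $8\theta\sqrt{2U_r}\le U_r/2+64\theta^2$:

$$
MA_r+\tfrac12U_r+\tfrac4nC_r\le MA_{r-1}+104\,\theta^2 .
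$$

Summing over rounds proves all three claims. ∎

## D Proofs of Our Upper Bounds

**Theorem 4 (Full statement of Theorem 1).** *On $\mathcal P^{H,G,B}$, with $Kb\ge n$ and $\eta=\min\big\{\frac1{2H},\frac{B\sqrt n}{\Gamma GK\sqrt R}\big\}$, the randomized schedule satisfies*

$$
\mathbb EF(\hat x)-F^\star\le\frac{2HB^2}{KR}+127\,\Gamma\frac{GB}{\sqrt{nR}} .
$$

*Proof.* Let $X_{r,k}=\frac1M\sum_m\mathbb E\|x^m_{r,k}-x^\star\|^2$ and $\bar X_{r,k}=\mathbb E\|\bar x_{r,k}-x^\star\|^2$. Note that $\eta G^2/b\le G\theta$. Applying Lemma 1 to each client separately and averaging gives

$$
\mathbb EF(\bar x_{r,k})-F^\star\le\frac{X_{r,k-1}-X_{r,k}}{2\eta}+G\theta+E_{r,k}. \tag{10}
$$

Applying it to all clients together gives

$$
\mathbb EF(\bar x_{r,k})-F^\star\le\frac{\bar X_{r,k-1}-\bar X_{r,k}}{2\eta}+G\theta+\frac H2C_{r,k-1}. \tag{11}
$$

The weights $\lambda_k$ make both inequalities telescope. Indeed, by Jensen's inequality and the uniformity of $L_r$,

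$$
\begin{aligned}
\sum_k\lambda_k(X_{r,k-1}-X_{r,k})&=\frac2{R(K+1)}\Big(X_{r,0}-\frac1K\sum_{k=1}^KX_{r,k}\Big)\\
&\le\frac2{R(K+1)}\big(\mathbb E\|x_{r-1}-x^\star\|^2-\mathbb E\|x_r-x^\star\|^2\big),
\end{aligned}
$$

and the same holds for $\bar X$. So the first terms of (10) and (11) each contribute at most $B^2/(\eta KR)$.

Since $\lambda_k\le2/(RK)$, the weighted averages of $A$, $U$ and $C$ are at most twice the bounds in Lemma 4. This also applies to the shifted sequence $C_{r,k-1}$, because $C_{r,0}=0$. By Lemma 2, (5) and Jensen's inequality, the weighted average of $E$ is at most each of

$$
8G\theta\sqrt n,\qquad21G\theta+29G\theta\sqrt{R/M},\qquad21G\theta+104H\theta^2R/M .
$$

The last term of (11) contributes at most $26Hn\theta^2$. Taking the best of these four bounds and using convexity of $F$,

$$
\mathbb EF(\hat x)-F^\star\le\frac{B^2}{\eta KR}+22G\theta+104\min\{G\theta\sqrt\Lambda,\ H\theta^2\Lambda\}.
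$$

The chosen step-size gives $B^2/(\eta KR)\le2\alpha/K+\Gamma\beta$ and $G\theta\le\beta/\Gamma$. The minimum is then at most

$$
\beta\min\Big\{\frac{\sqrt\Lambda}\Gamma,\ \frac{HB\Lambda}{G\sqrt{nR}\,\Gamma^2}\Big\}\le\Gamma\beta,
$$

by (3). Adding the terms proves the theorem. ∎

### Proof of Theorem 3

Fix a stretch of at most $R_0$ rounds that share a split, and condition on its starting point. Start the twin run there, swapping samples in this split only. The symmetries of Appendix A, and hence Lemma 2, hold conditionally.

In the notation of Lemma 3, non-expansiveness gives $\|\delta^a-\eta\psi\|\le\|\delta^a\|$. So each step increases $\mathbb E\|\delta^a\|$ and $\mathbb E\|\delta^c\|$ by at most $2\eta G/n$, and increases no other $\|\delta^m\|$. Throughout the stretch we therefore have

$$
\mathbb E\|\bar\delta\|\le4\theta R_0/M,\qquad\mathbb E\|\delta^a\|\le2\theta+4\theta R_0/M .
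$$

Lemma 2 gives $E\le G\,\mathbb E\|\delta^a\|+3G\,\mathbb E\|\bar\delta\|\le G\theta(2+16R_0/M)$. Average (10) uniformly and use $X_{r+1,0}\le X_{r,K}$:

$$
\mathbb EF(\hat x)-F^\star\le\frac{B^2}{2\eta KR}+G\theta\Big(3+\frac{16R_0}M\Big).
$$

Substituting the step-size finishes the proof. ∎

## E Proofs of Our Lower Bounds

**Theorem 5 (Full statement of Theorem 2).** *Let $b=n$. For each quantity below, some dataset in $\mathcal P^{H,G,B}$ forces $F(\hat x)-F^\star$ to be at least that quantity, for every split into equal shards and every schedule:*

1. $\frac18\min\{GB,\ \alpha/(2K)\}$;
2. $\frac18\min\{\alpha/28,\ \beta/10\}$;
3. $\Gamma\beta/256000$, *provided that $\Gamma>1$.*

Choosing the dataset with the largest bound gives Theorem 2. The proof is deterministic, so the schedule may depend on the dataset and on the split.

**Common ingredients.** Each ghost iterate is the endpoint of a run with at most $R$ rounds, the last one possibly cut short. We write $t_j$ for the sum of the step-sizes used in round $j$ of that run. Define vectors in $\mathbb R^N$ by

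$$
\chi_i=\sqrt{\frac{nM}{M-1}}\Big(e_i-\frac1N\mathbf 1\Big),\qquad\xi_m=\frac1n\sum_{i\in S_m}\chi_i .
$$

For every split, $\|\chi_i\|\le\sqrt{2n}$, $\|\xi_m\|=1$ and $\sum_m\xi_m=0$.

### E.1 The Gate

For $\epsilon>0$ and $0<\rho\le B$, let $\varphi(u)=2h(\|u\|/\rho)$. Define on $\mathbb R^N\times\mathbb R$

$$
f_i^{\rm gate}(u,v)=\epsilon\Big[\varphi(u)+h_+\Big(1-\frac vB-\varphi(u)\Big)-\frac2\rho\langle\chi_i,u\rangle\Big].
$$

**Lemma 5.** *Each $f_i^{\rm gate}$ is convex, $(7\epsilon/\rho^2)$-smooth and $(5\sqrt n\,\epsilon/\rho)$-Lipschitz. Their mean vanishes at $(0,B)$ and is everywhere at least $\epsilon h_+(1-v/B)$. If $7\epsilon/\rho^2\le H$, every ghost iterate satisfies*

$$
0\le v\le B,\qquad v^2\le\sum_j\min\{\rho^2,\ 3\epsilon t_j\}.
$$

*Proof.* The map $(z,v)\mapsto z+h_+(1-v/B-z)$ is convex, and it is nondecreasing in $z$. Since $\varphi$ is convex and nonnegative and $\sum_i\chi_i=0$, this proves convexity and the claims about the mean.

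Let $\nu=h_+'(1-v/B-\varphi(u))\in[0,1]$. Then

$$
\nabla f_i^{\rm gate}=\epsilon\Big((1-\nu)\nabla\varphi-\frac2\rho\chi_i,\ -\frac\nu B\Big).
$$

The vector $\nabla\varphi$ has norm at most $2/\rho$ and is $(2/\rho^2)$-Lipschitz. The scalar $\nu$ is $(\sqrt5/\rho)$-Lipschitz, and it multiplies $(\nabla\varphi,1/B)$, whose norm is at most $\sqrt5/\rho$. This gives the smoothness constant $(2+5)\epsilon/\rho^2$ and the Lipschitz constant $(2+2\sqrt{2n})\epsilon/\rho\le5\sqrt n\,\epsilon/\rho$.

A local step increases $v$ by $\eta\epsilon\nu/B$. For $v\le B$ we have $0\le\nu\le1-v/B$, and $\eta\epsilon\le B^2$. So $v$ stays in $[0,B]$.

Now consider a round that starts at $x$, has total step-size $t$, and ends at $x'$. We bound $\|x'\|^2$ in two ways.

First, client $m$ has zero gradient at $z_m=(\rho\xi_m,0)$, and the $z_m$ have mean zero. Jensen's inequality and non-expansiveness give

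$$
\|x'\|^2\le\frac1M\sum_m\|x-z_m\|^2=\|x\|^2+\rho^2 .
$$

Second, each client objective equals $\epsilon/2$ at the origin and has minimum value $-\epsilon$, attained at $z_m$. By Lemma 1 with $J=1$, $\sigma=0$ and $z=0$, a local step increases the squared norm by at most $3\epsilon\eta$. So $\|x'\|^2\le\|x\|^2+3\epsilon t$.

Summing the smaller increment over rounds completes the proof. ∎

**Proof of Theorem 5, parts 1 and 2.** For part 1, let every loss be $\epsilon h(1-v/B)$ on $\mathbb R$, with $\epsilon=\min\{GB,\alpha/(2K)\}$. This dataset lies in $\mathcal P^{H,G,B}$. Each step moves $v$ by at most $\epsilon/(HB)$, so $v\le B/2$ throughout. The error is at least $\epsilon/8$.

For part 2, use the gate with $\rho=B/(2\sqrt R)$ and $\epsilon=\min\{\alpha/28,\beta/10\}$. By Lemma 5, the dataset lies in $\mathcal P^{H,G,B}$ and $v^2\le R\rho^2=B^2/4$. The error is again at least $\epsilon/8$. ∎

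### E.2 The Memory: Proof of Theorem 5, Part 3

Since $\Gamma>1$, definition (3) gives

$$
1<\Gamma^4\le\Lambda\le\frac RM,\qquad\beta\Gamma^3\le\frac{HB^2\Lambda}{nR}. \tag{12}
$$

Set

$$
\epsilon=\frac{\Gamma\beta}{4000},\qquad\rho^2=\frac{B^2}{8M},\qquad\rho_s=\frac B{34\,\Gamma\sqrt R},\qquad\rho_w^2=\frac{32R}N\rho_s^2 .
$$

Introduce variables $s,w_1,\dots,w_N\in\mathbb R^N$, and write $\hat s=s/\rho_s$ and $\hat w_i=w_i/\rho_w$. The losses are $f_i=f_i^{\rm gate}(u,v)+f_i^{\rm mem}(s,w)$, where

$$
f_i^{\rm mem}=\frac\epsilon{\Gamma^2}\big[h(\|\hat s\|)-\langle\chi_i,\hat s\rangle\big]+4\epsilon\,h\Big(\frac{\|\hat w_i-\hat s\|}2\Big).
$$

The two blocks use disjoint coordinates, so they evolve independently.

**The instance is in the class.** The losses are convex. Their mean is nonnegative and vanishes at $(u,v,s,w)=(0,B,0,0)$, so $F^\star=0$. Let $D^2=n/(\Lambda\rho_s^2)$, which bounds both $\rho_s^{-2}$ and $\rho_w^{-2}$. By (12), the smoothness constants of the memory and the gate are at most

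$$
3\epsilon D^2=\frac{3468}{4000}\cdot\frac{\beta\Gamma^3nR}{\Lambda B^2}\le H
\qquad\text{and}\qquad
\frac{7\epsilon}{\rho^2}=\frac{56M\epsilon}{B^2}\le H .
$$

Again by (12), the Lipschitz constant of $f_i$ is at most

$$
\frac{3\sqrt n\,\epsilon}{\Gamma^2\rho_s}+2\sqrt2\,\epsilon D+\frac{5\sqrt n\,\epsilon}\rho\le\frac{102+97+15}{4000}\,G\le G .
$$

**The memory dynamics are linear.** Let $\Omega$ be the convex set on which $\|\hat s\|\le1$ and $\|\hat w_i\|\le1$ for all $i$. On $\Omega$, the memory objective of client $m$ has the same gradient as the $H$-smooth quadratic

$$
Q_m=\frac\epsilon{2\Gamma^2}\|\hat s-\xi_m\|^2+\frac\epsilon{2n}\sum_{i\in S_m}\|\hat w_i-\hat s\|^2 .
$$

A local step leaves $w_i$ unchanged for $i\notin S_m$. Its other updates are

$$
\hat s\leftarrow\hat s-\frac{\eta\epsilon}{\rho_s^2}\Big[\frac{\hat s-\xi_m}{\Gamma^2}+\frac1n\sum_{i\in S_m}(\hat s-\hat w_i)\Big],\qquad
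\hat w_i\leftarrow\hat w_i-\frac{\eta\epsilon}{n\rho_w^2}(\hat w_i-\hat s).
$$

Since $\eta\epsilon D^2\le1/3$, these are convex combinations of points in the unit ball. All iterates therefore stay in $\Omega$.

**Each client contracts toward its own vector $\xi_m$.** As a function of $(s,(w_i)_{i\in S_m})$, the quadratic $Q_m$ is minimized at $\hat s=\hat w_i=\xi_m$. Because $\rho_s^2\le n\rho_w^2$, every direction satisfies

$$
\|s\|^2+\sum_{i\in S_m}\|w_i\|^2\le3n\rho_w^2\Big[\|\hat s\|^2+\frac1n\sum_{i\in S_m}\|\hat w_i-\hat s\|^2\Big].
$$

So $Q_m$ is $\mu$-strongly convex in these variables, with

$$
\mu=\frac\epsilon{3n\Gamma^2\rho_w^2}=\frac{1156\,\epsilon M}{96B^2}\ge\frac{3\epsilon}{2\rho^2}.
$$

Steps of total size $t$ shrink the squared distance to the minimizer by a factor of at least $e^{2\mu t}$. A round starts with $\|\hat s-\xi_m\|\le2$, so the client's final values $\hat w_i^m$ satisfy

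$$
\sum_{i\in S_m}\|\hat w_i^m-\xi_m\|^2\le e^{-2\mu t}\sum_{i\in S_m}\|\hat w_i-\xi_m\|^2+\frac{4\rho_s^2}{\rho_w^2}. \tag{13}
$$

**The memory fills while the gate opens.** Let $m(i)$ be the client that holds sample $i$. Define

$$
Y=\frac1N\sum_i\|\hat w_i-\xi_{m(i)}\|^2,\qquad\vartheta_j=\frac1M\min\Big\{1,\frac{3\epsilon t_j}{\rho^2}\Big\},\qquad\vartheta=\sum_j\vartheta_j .
$$

Initially $Y=1$. Averaging replaces $\hat w_i$ with $\frac1M\hat w_i^{m(i)}+(1-\frac1M)\hat w_i$. By convexity, (13), and $1-e^{-z}\ge\frac12\min\{1,z\}$, round $j$ maps $Y$ to at most

$$
\Big(1-\frac{1-e^{-2\mu t_j}}M\Big)Y+\frac{4\rho_s^2}{N\rho_w^2}\le\Big(1-\frac{\vartheta_j}2\Big)Y+\frac1{8R}.
$$

Together with Lemma 5, this shows that every ghost iterate satisfies

$$
Y\le e^{-\vartheta/2}+\tfrac18,\qquad v^2\le\vartheta B^2/8,\qquad0\le v\le B .
$$

**Conclusion.** Consider the affine functions

$$
\ell_1=1-\frac vB,\qquad\ell_2=\frac1N\sum_i\langle\hat w_i,\xi_{m(i)}\rangle\ \ge\ \frac{1-Y}2 .
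$$

If $\vartheta\le2$, then $\ell_1\ge\frac12$ and $\ell_2\ge-\frac1{16}$. If $\vartheta>2$, then $\ell_1\ge0$ and $\ell_2\ge\frac12(\frac78-e^{-1})>\frac14$. So $\ell_1+\ell_2\ge\frac14$ at every ghost iterate, and hence at $\hat x$.

Since $\sum_i\xi_{m(i)}=0$, we have $\ell_2=\frac1N\sum_i\langle\hat w_i-\hat s,\xi_{m(i)}\rangle$. The Cauchy–Schwarz inequality then gives $\ell_2^2\le\frac1N\sum_i\|\hat w_i-\hat s\|^2$. The output has $(s,w)\in\Omega$ and $\ell_1\in[0,1]$, so

$$
F(\hat x)-F^\star\ge\frac\epsilon2(\ell_1^2+\ell_2^2)\ge\frac\epsilon4(\ell_1+\ell_2)^2\ge\frac\epsilon{64}=\frac{\Gamma\beta}{256000}.\qquad∎
$$

### E.3 Proof of Remark 3

At $x^\star$ and along centralized gradient descent, $u$, $s$ and $w$ vanish. There $V=(2\epsilon/\rho)^2+(\epsilon/(\Gamma^2\rho_s))^2\le G^2/n$.

On $\Omega$, differentiating $Q_m$ gives

$$
\frac1M\sum_m\langle\nabla_sF-\nabla_sF_m,\xi_m\rangle=\frac\epsilon{\rho_s}\big(\Gamma^{-2}+\ell_2\big).
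$$

A ghost iterate with $v\ge7B/8$ has $\ell_2\ge\frac14-\ell_1\ge\frac18$. Hence $\sqrt V\ge\epsilon/(8\rho_s)\cong\Gamma^2G/\sqrt n$. ∎

## F Phase Diagram

Let $\kappa=HB/G$ and $n\ge2$. By (3), $\Gamma>1$ exactly when both $\Lambda>1$ and $\kappa\Lambda>\sqrt{nR}$. Equivalently,

$$
\max\{M,\ nM^2/\kappa^2\}<R<n\kappa^2 .
$$

This interval is empty if $\kappa\le\sqrt M$, and it contains $R=nM$ otherwise.

Now suppose that $\kappa\ge\sqrt{nR}$ and $K\ge\kappa\sqrt{n/R}$. Then $\Gamma=\max\{1,\Lambda^{1/4}\}$, $\alpha/K\le\beta$, and $\Gamma\beta\le\min\{GB,\alpha\}$. The min-max rate is therefore of order $\beta\max\{1,\Lambda^{1/4}\}$, which is (4).
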